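\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Norm Divergence of Alternating Projections Between Two Finite Unions of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A. J. Zaslavski (2023) proved that the iterates of a union of finitely many paracontractions with a common fixed point converge from every starting point, provided that closed bounded sets are compact. A basic algorithm of this type is the method of alternating projections between two finite unions of subspaces. We show that compactness cannot be dropped even for this algorithm. Every infinite-dimensional real Hilbert space contains two sets, each a union of 24 closed linear subspaces, and a starting point such that the nearest point is unique at every step and the iterates converge weakly but not in norm. Thus von Neumann's theorem does not extend to pairs of finite unions of subspaces. The example is assembled from finite-dimensional ones, with eight subspaces in each union, in which the iterates carry a unit vector arbitrarily close to its negative.
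\end{abstract}

\section{Introduction}

The study of products of projections goes back to von Neumann \cite{vn}, who showed that alternating projections between two closed subspaces of a Hilbert space converge in norm. For finitely many subspaces, norm convergence holds if the order of the projections is periodic \cite{hal} or quasi-periodic \cite{sak}, or if the remotest subspace is used at each step \cite{bk,jon}. For an arbitrary order the convergence is weak \cite{aa}. Paszkiewicz \cite{pas} found five subspaces and an order for which norm convergence fails, and Kopeck\'a and M\"uller \cite{km} reduced the number of subspaces to three; see also \cite{kop,kp}. Earlier, Hundal \cite{hun} had shown that von Neumann's theorem fails if one of the two subspaces is replaced by a closed convex cone.

Finite unions of subspaces form another natural class of constraint sets, which contains the sparsity constraints. In Euclidean spaces, Bauschke and Noll studied alternating projections \cite{bn13} and the Douglas--Rachford algorithm \cite{bn14} for finite unions of convex sets. Tam \cite{tam} placed such algorithms in a general framework, in which the value of a set-valued operator is selected from the values of finitely many paracontractions \cite{ekn}. He proved local convergence around strong fixed points; see also \cite{dt}. Zaslavski \cite{zas} proved global convergence in metric spaces, assuming that the paracontractions have a common fixed point and that closed bounded sets are compact.

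If the selection rule may be designed at will, then the examples in \cite{km,pas} already show that compactness is needed. In the method of alternating projections, however, the rule is prescribed: the iterate goes to the nearest subspace of the other union. This forces the lengths of the steps to be nonincreasing, which is impossible in any divergent example with three subspaces (Remark~\ref{rem}).

In the present paper we show that norm convergence can nevertheless fail under the nearest point rule, with linear subspaces and without any ties. To the best of our knowledge, no such example was known. We take three ideas from \cite{hun,km,kp,pas}: turning a vector by many small moves, using nearly parallel subspaces to separate time scales, and joining finite-dimensional blocks along an orthonormal sequence. The new part is a mechanism which makes the algorithm itself produce the required order. The iterates circulate around four nearly parallel subspaces, and this creates a drift with a skew-symmetric part. Switching rapidly between three such drifts moves the iterates in a prescribed direction while the steps keep getting shorter.

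\section{Divergence of iterates}

Let $X$ be a real Hilbert space. The orthogonal projection onto a closed subspace $L$ is denoted by $P_L$. If $A$ is a finite union of closed subspaces $A_j$, then $P_A(x)$ is the set of points of $A$ nearest to $x$. Since
\begin{equation}\label{pyth}
\|x-P_Lx\|^2=\|x\|^2-\|P_Lx\|^2,
\end{equation}
the set $P_A(x)$ consists of those points $P_{A_j}x$ which have the largest norm. Clearly, $P_A(\lambda x)=\lambda P_A(x)$ for all real $\lambda$.

Let $A=\bigcup_jA_j$ and $B=\bigcup_lB_l$ be two such unions. A finite or infinite sequence $x_0,x_1,\dots$ is called \emph{alternating} if $x_0\in A$ and
$$x_{t+1}\in P_B(x_t)\ \text{ for even } t,\qquad x_{t+1}\in P_A(x_t)\ \text{ for odd } t.$$
It is called \emph{forced} if each of these sets of nearest points is a singleton. As $x_t$ and $x_{t+2}$ belong to the same union, every alternating sequence satisfies
\begin{equation}\label{mono}
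\|x_{t+2}-x_{t+1}\|\le\|x_{t+1}-x_t\|,\qquad \sum_t\|x_{t+1}-x_t\|^2\le\|x_0\|^2.
\end{equation}

If $A$ and $B$ are subspaces, then $\ip{x_0}{x_t}\ge0$ for all $t$, because $P_AP_BP_A$ is a positive operator. Our first result, proved in Section 5, shows that for unions of a fixed number of subspaces the starting point can be almost reversed.

\begin{theorem}\label{fin}
Let $\epsilon\in(0,1)$. Then there exist a finite-dimensional Euclidean space, sets $A$ and $B$ in it, each a union of eight linear subspaces, and a forced alternating sequence $x_0,\dots,x_n$ such that
$$\|x_0\|=1,\qquad \|x_n+x_0\|<\epsilon.$$
\end{theorem}

Our main result is deduced from Theorem~\ref{fin} in Section 6.

\begin{theorem}\label{inf}
Let $X$ be an infinite-dimensional real Hilbert space and let $\epsilon\in(0,1)$. Then there exist sets $A,B\subset X$, each a union of 24 closed linear subspaces, and a forced alternating sequence $\{x_t\}_{t=0}^\infty$ which converges weakly to zero and satisfies
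$$1-\epsilon\le\|x_t\|\le 1\quad\text{for all } t\ge0.$$
In particular, no subsequence of $\{x_t\}_{t=0}^\infty$ converges in norm.
\end{theorem}

Let us compare this with \cite{zas}. Put $T_{jl}=P_{A_j}P_{B_l}$ and
$$\phi(x)=\{(j,l):\ P_{B_l}x\in P_B(x),\ T_{jl}x\in P_A(P_{B_l}x)\},$$
$$T(x)=\{T_{jl}x:\ (j,l)\in\phi(x)\}.$$
The even terms of an alternating sequence are iterates of $T$. The origin is a common fixed point of the linear operators $T_{jl}$, and by \eqref{pyth},
\begin{equation}\label{para}
\|x-T_{jl}x\|^2\le2(\|x\|^2-\|T_{jl}x\|^2).
\end{equation}
Hence each $T_{jl}$ is a paracontraction: it moves every point which it does not fix strictly closer to each of its fixed points. This is assumption (A2) of \cite{zas}. By continuity, $\phi(y)\subset\phi(x)$ for all $y$ near $x$, which is assumption (A3). Only assumption (A1), the compactness of closed balls, is missing.

By \eqref{para}, a sequence of iterates of $T$ which starts in the ball of radius $M$ about the origin has at most $2M^2\epsilon^{-2}$ steps longer than $\epsilon$. Thus the conclusion of \cite[Theorem 2.1]{zas} remains true for $T$. By Theorem~\ref{inf}, the convergence asserted in \cite[Theorem 2.2]{zas} fails. Since the example can be scaled, local convergence around the strong fixed point $0$, as in \cite{tam}, fails too.

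\begin{remark}\label{rem}
Let $x_{t+1}=P_{L_{j_{t+1}}}x_t$, where $j_t\in\{1,2,3\}$, and suppose that the numbers $d_t=\|x_{t+1}-x_t\|$ are nonincreasing. An argument of the type used in \cite{jon,sak} shows that $\{x_t\}$ converges in norm. Indeed, we may assume that all $d_t$ are positive and, by von Neumann's theorem, that $j_t,j_{t+1},j_{t+2}$ are distinct for infinitely many $t\ge1$. For such $t$ the point $x_t$ lies within $2d_t$ of all three subspaces. Hence for $s<t$,
$$\|x_s-x_t\|^2=\|x_s\|^2-\|x_t\|^2-2\ip{x_s-x_t}{x_t}\le\|x_s\|^2-\|x_t\|^2+4d_t\sum_{r<t}d_r.$$
The last term tends to zero because $d_t=o(t^{-1/2})$, so $\{x_t\}$ is a Cauchy sequence. We do not claim that the numbers 8 and 24 in our theorems are minimal.
\end{remark}

\section{Auxiliary results}

In Sections 3--5 all spaces are finite-dimensional and Euclidean. We write a linear operator $G$ as
$$G=S-Q,\qquad S^*=-S,\quad Q^*=Q,$$
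and indices attached to $G$ are passed on to $S$ and $Q$. We call $\ip{Qx}{x}$ the \emph{energy} of $x$. We say that $G$ is \emph{supported} on a subspace $E$ if $G=P_EGP_E$. In this case $Q$ and $S$ vanish on $E^\perp$.

The operator $G$ is called \emph{admissible} if the Hermitian operator $Q+\ii S$ on the complexified space is positive semidefinite. Admissible operators form a convex cone, and their energies are nonnegative.

A \emph{switched path} consists of admissible operators $G_0,G_1,G_2,G_3$ with $S_3=0$, times $s_0<\dots<s_r$, \emph{colours} $c_1,\dots,c_r\in\{0,1,2,3\}$, and a continuous function $x$ on $[s_0,s_r]$ such that
$$x'(s)=G_{c_j}x(s)\quad\text{on } [s_{j-1},s_j],\qquad j=1,\dots,r.$$
The restriction of $x$ to $[s_{j-1},s_j]$ is called a \emph{piece} of colour $c_j$. We require the following properties.

\medskip
(P1) $c_j\ne c_l$ whenever $0<|j-l|\le2$.

(P2) $\ip{Q_cx(s)}{S_cx(s)}<0$ at every point of every piece of colour $c\ne3$.

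(P3) The energy drops at every switch:
$$\ip{Q_{c_j}x(s_j)}{x(s_j)}>\ip{Q_{c_{j+1}}x(s_j)}{x(s_j)},\qquad 1\le j<r.$$
Moreover, the final energy $\ip{Q_{c_r}x(s_r)}{x(s_r)}$ is positive.

\medskip
We shall see in Section 5 that these properties allow an alternating sequence to follow the path. The first lemma joins switched paths which have different operators.

\begin{lemma}\label{join}
Let $x^1,\dots,x^p$ be switched paths in the same space, with operators $G_c^1,\dots,G_c^p$, each path starting where the preceding one ends. Assume that the concatenated sequence of colours satisfies (P1). Assume also that whenever $k<l$, the operators $Q_c^k$ and $S_c^k$ vanish on all pieces of $x^l$ of colour $c$. Then there are switched paths which end at the endpoint of $x^p$ and start arbitrarily close to the starting point of $x^1$.
\end{lemma}

\begin{proof}
We prove the assertion for $x^1,\dots,x^k$ by induction on $k$. The path obtained will have the concatenated sequence of colours and operators of the form $G_c=\sum_{l\le k}\lambda_lG_c^l$ with $\lambda_l>0$. The case $k=1$ is trivial.

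Suppose that $x$ is such a path for some $k<p$. For $\lambda>0$ consider the operators $G_c+\lambda G_c^{k+1}$. Since $Q_c$ and $S_c$ vanish on the pieces of $x^{k+1}$ of colour $c$, the function $s\mapsto x^{k+1}(\lambda s)$ is a switched path for these operators. Extend it backwards in time by solving the equations with the new operators, using the colours and the durations of the pieces of $x$.

As $\lambda\to0$, the added part converges uniformly to $x$, up to a shift of time. Therefore it satisfies the strict inequalities (P2) and (P3) for small $\lambda$. At the junction the energy before the switch tends to the final energy of $x$, which is positive, while the energy after the switch is $O(\lambda)$. Hence (P3) holds there too.
\end{proof}

The second lemma produces a prescribed decay in a direction $g=V_0+V_1+V_2$, although the operator of colour $c$ uses only the direction $V_c$ and some auxiliary directions. It is essential that the bound in (c) does not depend on the vectors $V_c$.

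\begin{lemma}\label{mode}
Let $g,V_0,V_1,V_2$ belong to a subspace $Z$, with $\|g\|=1$ and $V_0+V_1+V_2=g$. Let $f_0,f_1,f_2,\xi$ be orthonormal vectors in $Z^\perp$, and let $\theta\in(0,1]$. For a natural number $N$ put $h=1/(3N)$, $\rho=e^{-3\theta h}$ and
\begin{equation}\label{Y}
\begin{aligned}
Y_0&=g+2hf_0, & Y_1&=g-(1-\rho)V_0+2hf_1,\\
Y_2&=g-(1-\rho)(V_0+V_1)+2hf_2,\quad & Y_3&=\rho Y_0.
\end{aligned}
\end{equation}
Then for all sufficiently large $N$ there are admissible operators $G_0,G_1,G_2$, with $G_c$ supported on $\spn\{V_c,f_0,f_1,f_2,\xi\}$, such that the continuous solution on $[0,1]$ of
$$x(0)=Y_0+\sqrt\theta\,\xi,\qquad x'=G_cx\ \text{ on } [jh,(j+1)h]\ \text{ for } j\equiv c\pmod 3$$
has the following properties:

(a) $x(1)=e^{-\theta}x(0)$;

(b) the pieces of colour $c$ lie in $\spn\{Y_c,Y_{c+1},\xi\}$;

(c) $\ip{Q_cx}{S_cx}\le9\theta$ on the pieces of colour $c$;

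(d) property (P3) holds.
\end{lemma}

\begin{proof}
All limits below are taken as $h\to0$. Put $X_0=Y_0+\sqrt\theta\,\xi$. For $c=1,2,3$ and small $h$ define $X_c=Y_c+a_c\xi$, where $a_c>0$ is determined by
\begin{equation}\label{norms}
\|X_c\|=e^{-c\theta h}\|X_0\|.
\end{equation}
Then $X_3=\rho X_0$. Each $X_c$ is a smooth function of $h$ near $0$, with value $\bar X=g+\sqrt\theta\,\xi$ at $h=0$.

Fix $c\in\{0,1,2\}$. The vectors $v_h=(X_{c+1}-X_c)/h$ converge to a vector $v$. Its component in $\spn\{f_0,f_1,f_2\}$ is $2(f_{c+1}-f_c)$, where $f_3=f_0$. Together with \eqref{norms}, this gives
$$\|v\|^2\ge8,\qquad \ip{v}{\bar X}=-q,\quad\text{where } q=\theta(1+\theta)\le2\theta.$$
The planes
$$\Pi_h=\spn\{v_h,\xi\}=\spn\{Y_{c+1}-Y_c,\xi\}\subset\spn\{V_c,f_0,f_1,f_2,\xi\}$$
converge to the plane $\Pi=\spn\{v,\xi\}$.

Let $p=P_\Pi\bar X$, and let $p'$ be the component of $p$ orthogonal to $v$. Since $\xi\in\Pi$, we have $\|p\|^2\ge\theta$. Hence $\|p'\|^2\ge\theta-q^2/8\ge\theta/2$. The vector $w=qp'/\|p'\|^2$ therefore satisfies
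\begin{equation}\label{w}
\ip{w}{v}=0,\qquad \ip{w}{p}=q,\qquad \|w\|^2\le8\theta.
\end{equation}
As $v+w$ is orthogonal to $p$, there is a skew-symmetric operator $S$ on $\Pi$ with $Sp=v+w$. Choose a symmetric operator $Q$ on $\Pi$ with $Qp=w$. We have $\ip{Qp}{p}=q>0$. After adding to $Q$ a large multiple of the projection onto $\Pi\cap p^\perp$, we may therefore assume that $Q+\ii S$ is positive definite on the complexification of $\Pi$. Extend $G=S-Q$ by zero on $\Pi^\perp$. Then $G\bar X=Gp=v$.

Put $p_h=P_{\Pi_h}X_c$ and define
$$M_hy=P_{\Pi_h}GP_{\Pi_h}y+\frac{\ip{y}{p_h}}{\|p_h\|^2}\,(v_h-P_{\Pi_h}Gp_h),\qquad G_c=h^{-1}\log(I+hM_h),$$
where the logarithm is given by its power series. Both operators are supported on $\Pi_h$ and tend to $G$. Hence $G_c$ is admissible for small $h$. Since $M_hX_c=v_h$, we have $e^{hG_c}X_c=X_{c+1}$.

It follows that $x(ch)=X_c$ for $c=0,\dots,3$, and that
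\begin{equation}\label{self}
x(s+3h)=\rho x(s).
\end{equation}
This proves (a) and (b). On $[ch,(c+1)h]$ the function $x$ tends uniformly to $\bar X$. So by \eqref{w}, uniformly on this interval,
$$\ip{Q_cx}{S_cx}\to\ip{w}{v+w}=\|w\|^2\le8\theta,$$
$$\frac{d}{ds}\ip{Q_cx}{x}=2\ip{Q_cx}{G_cx}\to2\ip{w}{v}=0.$$
The first relation and \eqref{self} give (c). The second relation and \eqref{self} show that the energy varies by $o(h)$ on each piece, uniformly over the pieces.

Since $(\|x\|^2)'=-2\ip{Q_cx}{x}$, the mean energy on $[jh,(j+1)h]$ equals
$$\frac{\|x(jh)\|^2-\|x((j+1)h)\|^2}{2h}=e^{-2\theta jh}\,\frac{1-e^{-2\theta h}}{2h}\,\|X_0\|^2.$$
For small $h$ these means are at least $e^{-2}q/2$, and each exceeds the next one by at least $e^{-2}\theta qh$. This proves (d).
\end{proof}

\section{A switched path which reverses a vector}

\begin{proposition}\label{rev}
For every $\epsilon>0$ there is a switched path $x$ with $\|x(s_0)\|=1$ and $\|x(s_r)+x(s_0)\|<\epsilon$.
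\end{proposition}

\begin{proof}
Let $\alpha>0$ be small. All constants implied by the symbol $O$ in this proof are absolute.

\smallskip
\emph{Step 1. A rotation in the plane.} Fix a unit vector $u_1\in\R^2$. Given $u_k$, let $u_{k,1}$ be its projection onto the line obtained by turning $\R u_k$ counterclockwise through the angle $\alpha$. Put $u_{k,2}=u_k-u_{k,1}$ and
\begin{equation}\label{u}
u_{k+1}=e^{-\theta_1}u_{k,1}+e^{-\theta_2}u_{k,2},\qquad \theta_1=\alpha^2,\quad\theta_2=1.
\end{equation}
Each step multiplies the norm by a factor $1-O(\alpha^2)$, which is less than one, and turns the vector through the angle
$$\alpha-\arctan(e^{\alpha^2-1}\tan\alpha)=(1-e^{-1})\alpha+O(\alpha^3).$$
Hence there is $n=O(1/\alpha)$ such that
\begin{equation}\label{turn}
\|u_{n+1}+u_1\|=O(\alpha).
\end{equation}
Note also that $\|u_{k,1}\|\le1$ and $\|u_{k,2}\|\le\alpha$.

\smallskip
\emph{Step 2. Applications of Lemma~\ref{mode}.} Let $Z$ have an orthonormal basis consisting of $g$, the vectors $\xi_k$ and the vectors $f_c^{k,\nu}$, where $1\le k\le n$, $\nu\in\{1,2\}$ and $c\in\{0,1,2\}$. Let $E_k$ be the span of the six vectors $f_c^{k,\nu}$, and put
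$$Z_k=\R g\oplus E_{k+1}\oplus\dots\oplus E_n.$$
We proceed in the order $k=n,n-1,\dots,1$. Suppose that for each $l>k$ we already have vectors
\begin{equation}\label{tri}
Y_c^{l,\nu}\in2h_lf_c^{l,\nu}+Z_l,\qquad c=0,1,2,\quad\nu=1,2,
\end{equation}
with $h_l>0$, and a positive multiple $Y_3^{l,\nu}$ of $Y_0^{l,\nu}$. The vectors \eqref{tri} are linearly independent: in a vanishing linear combination, consider the $E_l$-component for the least $l$ which occurs. Consequently, the three subspaces
$$K_c^k=\spn\{Y_c^{l,\nu},Y_{c+1}^{l,\nu}:\ l>k,\ \nu=1,2\}\subset Z_k,\qquad c=0,1,2,$$
satisfy $K_0^k\cap K_1^k\cap K_2^k=\{0\}$. So their orthogonal complements in $Z_k$ span $Z_k$, and we can choose $V_c^k\in Z_k$ with
\begin{equation}\label{V}
V_c^k\perp K_c^k,\qquad V_0^k+V_1^k+V_2^k=g.
\end{equation}
For $\nu=1,2$ apply Lemma~\ref{mode} to $Z_k$, $g$, $V_c^k$, $f_c^{k,\nu}$, $\xi_k$ and $\theta_\nu$. Use the same $h=h_k\le\alpha$ for both values of $\nu$. We obtain vectors $Y_c^{k,\nu}$ of the form \eqref{tri}, operators $G_c^{k,\nu}$, and functions $x_{k,\nu}:[0,1]\to Z$.

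\smallskip
\emph{Step 3. The stages.} We need an additional summand which secures (P2). On $\R^2$ consider the operator $G=S-Q$ given by $Q(a,b)=(a,2b)$ and $S(a,b)=(b,-a)$. It is admissible. At $p=(1,1)$ we have $\ip{Qp}{Sp}=-1$, and $Gp=(0,-3)$ is not parallel to $p$. Let $G_\circ$ be a sufficiently small positive multiple of $G$, and let $\beta(s)$ be a sufficiently large multiple of $e^{sG_\circ}p$. Then $\beta(0)$ and $\beta(1)$ are linearly independent, and
\begin{equation}\label{beta}
\ip{Q_\circ\beta(s)}{S_\circ\beta(s)}\le-19,\qquad 0\le s\le1.
\end{equation}
These objects do not depend on $\alpha$. Let $W_k$, $G_\circ^k$, $\beta_k$ be copies of $\R^2$, $G_\circ$, $\beta$. Define
$$H=(\R^2\otimes Z)\oplus W_1\oplus\dots\oplus W_n,$$
$$N_k=(\R^2\otimes\R\xi_k)\oplus W_k,\qquad F_k=(\R^2\otimes E_k)\oplus N_k.$$
The subspaces $F_k$ are orthogonal to each other and to $\R^2\otimes\R g$.

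For $c=0,1,2$ put
$$G_c^k=P_{\R u_{k,1}}\otimes G_c^{k,1}+P_{\R u_{k,2}}\otimes G_c^{k,2}+G_\circ^k,$$
and put $G_3^k=0$. Define
$$y_k(s)=u_{k,1}\otimes x_{k,1}(s)+u_{k,2}\otimes x_{k,2}(s)+\alpha\beta_k(s),\qquad0\le s\le1.$$
The three summands of $G_c^k$ are admissible and are supported on mutually orthogonal subspaces. We have $y_k'=G_c^ky_k$ on the pieces of colour $c$. On these pieces, Lemma~\ref{mode}(c) and \eqref{beta} give
$$\ip{Q_c^ky_k}{S_c^ky_k}\le9\theta_1\|u_{k,1}\|^2+9\theta_2\|u_{k,2}\|^2-19\alpha^2\le-\alpha^2.$$
At each switch the energies of the first two summands drop, while that of the third is continuous. The final energy is positive. Thus $y_k$ is a switched path with colours $0,1,2,\dots,0,1,2$.

By \eqref{Y}, \eqref{u} and Lemma~\ref{mode}(a),
$$y_k(0)=u_k\otimes g+J_k,\qquad y_k(1)=u_{k+1}\otimes g+J_k',$$
where $J_k,J_k'\in F_k$ have norms $O(\alpha)$. Their $W_k$-components are $\alpha\beta_k(0)$ and $\alpha\beta_k(1)$. Since $\beta(0),\beta(1)$ is a fixed basis of $\R^2$, we can add a vector of $W_k$ to the $(\R^2\otimes E_k)$-component of $J_k$ so as to obtain a vector $z_k\in F_k$ with
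\begin{equation}\label{z}
\ip{z_k}{J_k}=-\alpha^2,\qquad\ip{z_k}{J_k'}=0,\qquad\|z_k\|=O(\alpha).
\end{equation}
Then $R_k=J_k-z_k$ belongs to $N_k$. We define the $k$th \emph{stage} to be the function
$$s\mapsto y_k(s)+\sum_{l>k}R_l.$$

The operator $G_c^k$ is supported on $(\R^2\otimes\R V_c^k)+F_k$. By \eqref{V}, this subspace is orthogonal to
\begin{equation}\label{later}
(\R^2\otimes K_c^k)+\sum_{l>k}N_l.
\end{equation}
In particular, $Q_c^k$ and $S_c^k$ vanish at $R_l$ for $l>k$, so the $k$th stage is a switched path with operators $G_c^k$. By Lemma~\ref{mode}(b), the subspace \eqref{later} contains all pieces of colour $c$ of all later stages. Hence $Q_c^k$ and $S_c^k$ vanish on these pieces.

\smallskip
\emph{Step 4. The links.} For $k<n$, the endpoint of the $k$th stage and the starting point of the next one are
$$p_k=u_{k+1}\otimes g+J_k'+\sum_{l>k}R_l,\qquad p_k'=u_{k+1}\otimes g+J_{k+1}+\sum_{l>k+1}R_l.$$
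Put $D_k=p_k'-p_k=z_{k+1}-J_k'$. By \eqref{z} and the orthogonality of the subspaces $F_l$,
\begin{equation}\label{D}
\ip{D_k}{p_k'}=-\alpha^2,\qquad \ip{D_k}{p_l}=\ip{D_k}{p_l'}=0\quad\text{for } k<l<n.
\end{equation}
Since $\ip{D_k}{p_k}<\ip{D_k}{p_k'}<0$, the solution of $x'=-\ip{D_k}{x}D_k$ which starts at $p_k$ runs along the segment $[p_k,p_k']$. It reaches $p_k'$ in finite time, with energy $\alpha^4>0$. We regard it as a switched path with a single piece of colour $3$, whose other three operators are zero, and call it the $k$th \emph{link}. By \eqref{D}, its operator vanishes on all later links.

Thus the stages and the links, taken in turn, satisfy the assumptions of Lemma~\ref{join}. The first stage starts at $u_1\otimes g+J_1+\sum_{l>1}R_l$. The distance from this point to $u_1\otimes g$ is $O(\alpha\sqrt n)=O(\sqrt\alpha)$. By \eqref{turn}, the last stage ends within $O(\alpha)$ of $-u_1\otimes g$. It remains to take $\alpha$ small, apply Lemma~\ref{join}, and divide the resulting path by the norm of its starting point.
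\end{proof}

\section{Proof of Theorem \ref{fin}}

Let $x$ be a switched path in a space $H$, given by Proposition~\ref{rev}. We first add coordinates which mark the switching times. Then we construct an alternating sequence which follows the path, and finally we remove the ties.

\smallskip
\emph{Step 1. Marking the switching times.} Let $w_0,\dots,w_r$ be an orthonormal basis of $\R^{r+1}$. In $\widehat H=H\oplus\R^{r+1}$ put
$$\Pi_j=\spn\{w_{j-1},w_j\},\qquad H_c=H\oplus\bigoplus_{j:\,c_j=c}\Pi_j.$$
The sum is orthogonal by (P1). Let $\omega_j=\pi/(2(s_j-s_{j-1}))$. Extend $G_c$ to each plane $\Pi_j$ with $c_j=c$ by
$$Q_c|_{\Pi_j}=\omega_jI,\qquad S_cw_{j-1}=\omega_jw_j,\qquad S_cw_j=-\omega_jw_{j-1},$$
and by zero to $H_c^\perp$. The extended operators are admissible. We write $q_c(y)=\ip{Q_cy}{y}$.

For $\tau>0$ and $s\in[s_{j-1},s_j]$ put
\begin{equation}\label{timer}
y(s)=x(s)+\tau e^{-(j-1)\pi/2-\vartheta}(w_{j-1}\cos\vartheta+w_j\sin\vartheta),\qquad\vartheta=\omega_j(s-s_{j-1}).
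\end{equation}
This function is continuous and satisfies $y'=G_{c_j}y$ on $[s_{j-1},s_j]$. Fix $\tau$ so small that $y$ satisfies (P3) and
\begin{equation}\label{revy}
\|y(s_r)+y(s_0)\|<\epsilon\|y(s_0)\|.
\end{equation}

\smallskip
\emph{Step 2. The subspaces.} Let $U_c$ be a copy of the complexification of $H_c$. We regard it as a real Euclidean space, with the real part of the Hermitian product. Let $L_c:H_c\to U_c$ be the restriction of $(Q_c+\ii S_c)^{1/2}$. Then for $y,y'\in H_c$,
\begin{equation}\label{L}
\ip{L_cy}{L_cy'}=\ip{Q_cy}{y'},\qquad\ip{L_cy}{\ii L_cy'}=\ip{S_cy}{y'}.
\end{equation}
For a small $\eta>0$ define sixteen subspaces of $\widehat H\oplus U_0\oplus U_1\oplus U_2\oplus U_3$ by
$$\Gamma_{c,k}=\{y+\sqrt\eta\,\ii^kL_cy:\ y\in H_c\},\qquad c\in\{0,1,2,3\},\quad k\in\mathbb Z/4\mathbb Z.$$
Let $A$ be the union of those with even $k$, and $B$ the union of those with odd $k$. We call the $\widehat H$-component of a point its \emph{base}.

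Let $z\in\Gamma_{c,k}$ have base $y$. The other union consists of the subspaces $\Gamma_{d,k\pm1}$, $d=0,1,2,3$. Put $C_d=(I+\eta Q_d)^{-1}$. In what follows, the $O$-terms are uniform for bounded $y$. By \eqref{L}, the projection of $z$ onto $\Gamma_{c,k\pm1}$ has base $C_c(y\pm\eta S_cy)$, and its squared norm is
$$m_\pm=\ip{C_c(y\pm\eta S_cy)}{y\pm\eta S_cy}=\|y\|^2-\eta q_c(y)+O(\eta^2).$$
For $d\ne c$, the projections of $z$ onto $\Gamma_{d,k+1}$ and $\Gamma_{d,k-1}$ both have base $C_dP_{H_d}y$ and squared norm
$$m_d=\ip{C_dP_{H_d}y}{P_{H_d}y}=\|P_{H_d}y\|^2-\eta q_d(y)+O(\eta^2).$$
Therefore
\begin{equation}\label{switch}
m_+-m_d=\dist(y,H_d)^2+\eta\,(q_d(y)-q_c(y))+O(\eta^2).
\end{equation}
Furthermore, $m_+-m_-=4\eta\ip{C_cy}{S_cy}$. The planes $\Pi_j\subset H_c$ contribute nothing to this expression, since $C_c$ is scalar on each of them. With $\bar y=P_Hy$ and $C_c-I=-\eta Q_cC_c$ we obtain
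\begin{equation}\label{dir}
m_+-m_-=-4\eta^2\ip{Q_cC_c\bar y}{S_c\bar y}.
\end{equation}

\smallskip
\emph{Step 3. Following the path.} For small $\eta$ we construct an alternating sequence $z_0,z_1,\dots$ in which $z_t\in\Gamma_{c,t}$ for some $c$ depending on $t$. We show by induction on $j$ that it can be continued up to a term with $c=c_j$ whose base lies in $H\oplus\Pi_j$ and tends to $y(s_{j-1})$ as $\eta\to0$. For $j=1$ take the point $z_0\in\Gamma_{c_1,0}$ with base $y(s_0)$.

Suppose that such a term has been reached, and put $c=c_j$. Consider the successive projections from $\Gamma_{c,k}$ onto $\Gamma_{c,k+1}$, which we call forward steps. They act on the base by the operator
$$C_c(I+\eta S_c)=I+\eta G_c+O(\eta^2),$$
which preserves $H\oplus\Pi_j$. Assign the time $s=s_{j-1}+l\eta$ to the point obtained after $l$ forward steps. Its base differs by $o(1)$ from $\widetilde y(s)=e^{(s-s_{j-1})G_c}y(s_{j-1})$, uniformly for bounded $s$. If $a$ and $b$ are the coordinates of the base along $w_{j-1}$ and $w_j$, then by (P1) its squared distance to $H_d$, $d\ne c$, equals
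\begin{equation}\label{dist}
a^2\ \text{ if } d=c_{j+1},\qquad b^2\ \text{ if } d=c_{j-1},\qquad a^2+b^2\ \text{ otherwise}.
\end{equation}

Assume that $j<r$. Let $0<\sigma<(s_j-s_{j-1})/2$ be so small that the following hold along $\widetilde y$:
\begin{itemize}
\item if $c\ne3$, the $H$-component satisfies the inequality in (P2) on $[s_{j-1},s_j+\sigma]$;
\item if $j>1$, then $q_{c_{j-1}}>q_c$ on $[s_{j-1},s_{j-1}+\sigma]$;
\item $q_{c_{j+1}}<q_c$ on $[s_j-\sigma,s_j+\sigma]$.
\end{itemize}
Let $\eta$ be small, and consider the points with times in $[s_{j-1},s_j+\sigma]$. By \eqref{dir}, all of them satisfy $m_+\ge m_-$. For $c=3$ this is an equality, because $S_3$ vanishes on $H$.

All of them also satisfy $m_+>m_d$ for $d\notin\{c,c_{j+1}\}$. Indeed, by \eqref{timer} and \eqref{dist}, the distance in \eqref{switch} is bounded away from zero unless $d=c_{j-1}$ and $s\le s_{j-1}+\sigma$. In that case $q_d-q_c$ is bounded below by a positive constant.

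Now let $d=c_{j+1}$. For $s\le s_j-\sigma$ the coordinate $a$ is bounded away from zero, so $m_+>m_d$. Between the times $s_j-\sigma$ and $s_j+\sigma$ this coordinate changes sign, and it changes by $O(\eta)$ at each step. So at one of these steps $a^2=O(\eta^2)$, and there \eqref{switch} gives $m_+<m_d$.

We make forward steps until the first moment at which $m_+\le m_d$, and then project onto $\Gamma_{d,k+1}$, where $k$ is the current second index. By the comparisons above, each of these steps leads to a nearest point of the other union. Since $\sigma$ can be taken arbitrarily small, the switch occurs at the time $s_j+o(1)$. The new base is obtained by applying $C_dP_{H_d}$. It lies in $H\oplus\Pi_{j+1}$ and tends to $y(s_j)$. This completes the induction step.

For $j=r$ the same comparisons show that forward steps lead to nearest points up to the time $s_r$, where we stop. A point of $\Gamma_{c,k}$ with bounded base differs from that base by $O(\sqrt\eta)$. In view of \eqref{revy}, for a small fixed $\eta$ we obtain an alternating sequence $z_0,\dots,z_n$ with
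\begin{equation}\label{revz}
\|z_n+z_0\|<\epsilon\|z_0\|.
\end{equation}

\smallskip
\emph{Step 4. Removing the ties.} Let $\iota_t=(c,\,t\bmod4)$ be the index of the subspace used for $z_t$. Note that $\iota_{t-1}\ne\iota_{t+1}$. Choose $0<\gamma_1<\dots<\gamma_n<1/2$. In a new orthogonal summand choose unit vectors $v_0,\dots,v_n$ with
$$\ip{v_{t-1}}{v_t}=\gamma_t,\qquad\ip{v_t}{v_l}=0\quad\text{for } |t-l|\ge2.$$
They exist because their Gram matrix is strictly diagonally dominant. Put $\Lambda_\iota=\spn\{v_t:\ \iota_t=\iota\}$. The vectors in each of these spanning sets are orthonormal.

Let $t<n$, and let the second entry of $\iota$ have parity opposite to that of $t$. Then $P_{\Lambda_\iota}v_t$ equals $\gamma_{t+1}v_{t+1}$ if $\iota=\iota_{t+1}$, equals $\gamma_tv_{t-1}$ if $t\ge1$ and $\iota=\iota_{t-1}$, and is zero otherwise. So its norm has a strict maximum at $\iota=\iota_{t+1}$.

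Replace each $\Gamma_\iota$ by $\Gamma_\iota\oplus\Lambda_\iota$, and replace $z_t$ by $z_t+\delta\gamma_1\cdots\gamma_tv_t$, where $\delta>0$. The squared norms of the projections in the two summands add up. Hence the new sequence is alternating and forced. For small $\delta$ it still satisfies \eqref{revz}. Dividing it by the norm of its first term, we obtain Theorem~\ref{fin}. \qed

\section{Proof of Theorem \ref{inf}}

We choose numbers $\epsilon_k\in(0,2^{-k}\epsilon]$ and finite-dimensional blocks by induction, starting with $\epsilon_1=\epsilon/2$.

Given $\epsilon_k$, Theorem~\ref{fin} provides a space $H_k'$, unions $A^k$ and $B^k$ of eight subspaces each, and a forced alternating sequence $\{x_t^k\}$. Denote the sixteen subspaces by $\Gamma_\iota^k$, where $\iota=1,\dots,8$ for $A^k$ and $\iota=9,\dots,16$ for $B^k$. The norms along the sequence are nonincreasing, so
\begin{equation}\label{big}
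1-\epsilon_k<\|x_t^k\|\le1.
\end{equation}
Let $n$ be the first index with $\ip{x_n^k}{x_0^k}<0$. The distance from $x_{n-1}^k$ to the hyperplane $(x_0^k)^\perp$ is less than $\|x_{n-1}^k-x_n^k\|$. By \eqref{pyth}, there is therefore a unit vector $v\in H_k'$ such that
$$v\perp x_0^k,\qquad\ip{x_{n-1}^k}{v}>\|x_n^k\|.$$

Put $H_k=H_k'\oplus\R f$, where $f$ is a new unit vector, and
$$v_k=\sigma_kv+(1-\sigma_k^2)^{1/2}f.$$
Here $\sigma_k\in(0,1)$ is taken close to $1$ and outside a finite set, so that $\ip{x_{n-1}^k}{v_k}>\|x_n^k\|$ and $|\ip{x_t^k}{v_k}|\ne\|x_{t+1}^k\|$ for all $t<n$. Since $v_k\perp x_0^k$, there is an index $t_k$ with $1\le t_k<n$ such that
\begin{equation}\label{hand}
|\ip{x_t^k}{v_k}|<\|x_{t+1}^k\|\ \text{ for } t<t_k,\qquad|\ip{x_{t_k}^k}{v_k}|>\|x_{t_k+1}^k\|.
\end{equation}
We also have
\begin{equation}\label{back}
\|P_{\Gamma_\iota^k}v_k\|\le\sigma_k\quad\text{for all }\iota.
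\end{equation}
Now choose $\epsilon_{k+1}\in(0,2^{-k-1}\epsilon]$ so small that
\begin{equation}\label{next}
1-\epsilon_{k+1}>\sigma_k,\qquad(1-\epsilon_{k+1})\,|\ip{x_{t_k}^k}{v_k}|>\|x_{t_k+1}^k\|.
\end{equation}
This completes the choice of the blocks.

Let $u_1,u_2,\dots$ be an orthonormal sequence in $X$ with an infinite-dimensional orthogonal complement. Embed each $H_k$ isometrically in $X$ so that
$$x_0^k=u_k,\qquad v_k=u_{k+1},\qquad H_k=\spn\{u_k,u_{k+1}\}\oplus M_k,$$
where the subspaces $M_k$ are orthogonal to each other and to all the $u_l$. Then $H_k\perp H_l$ for $|k-l|\ge2$. For $p\in\{0,1,2\}$ let $\Gamma_{\iota,p}$ be the closed span of the subspaces $\Gamma_\iota^k$ with $k\equiv p\pmod3$. Define
$$A=\bigcup_{\iota\le8}\bigcup_{p=0}^2\Gamma_{\iota,p},\qquad B=\bigcup_{\iota>8}\bigcup_{p=0}^2\Gamma_{\iota,p}.$$
For $x\in H_k$, the projection of $x$ onto $\Gamma_{\iota,p}$ equals
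\begin{equation}\label{three}
P_{\Gamma_\iota^k}x,\qquad\ip{x}{u_{k+1}}P_{\Gamma_\iota^{k+1}}u_{k+1}\qquad\text{or}\qquad\ip{x}{u_k}P_{\Gamma_\iota^{k-1}}u_k,
\end{equation}
according as $p\equiv k$, $k+1$ or $k-1\pmod3$. For $k=1$ the third vector is zero.

Let $x=x_t^k$ with $t\le t_k$. We project $x$ onto $B$ if $t$ is even and onto $A$ if $t$ is odd, and compare the three kinds of candidates in \eqref{three}.

Among the vectors of the first kind, the unique longest one is $x_{t+1}^k$. The vectors of the third kind are shorter than it, since for $k>1$ relations \eqref{big}, \eqref{back} and \eqref{next} bound their norms by $\sigma_{k-1}<1-\epsilon_k<\|x_{t+1}^k\|$. Among the vectors of the second kind, the unique longest one is
\begin{equation}\label{new}
\ip{x}{u_{k+1}}\,x_1^{k+1}\ \text{ if $t$ is even},\qquad\ip{x}{u_{k+1}}\,x_0^{k+1}\ \text{ if $t$ is odd}.
\end{equation}
Indeed, $u_{k+1}=x_0^{k+1}$ belongs to $A^{k+1}$, and $x_1^{k+1}$ is its unique nearest point in $B^{k+1}$. By \eqref{big}, \eqref{hand} and \eqref{next}, the vector \eqref{new} is strictly shorter than $x_{t+1}^k$ if $t<t_k$, and strictly longer if $t=t_k$.

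It follows that the alternating sequence for $A$ and $B$ which starts at $u_1$ is forced. For $k=1,2,\dots$ in turn, it runs through the points $\lambda_kx_t^k$, from $t=0$ or $t=1$ up to $t=t_k$, where
$$\lambda_1=1,\qquad\lambda_{k+1}=\lambda_k\ip{x_{t_k}^k}{u_{k+1}}.$$
By \eqref{big} and \eqref{hand}, the norms of all its terms are at least
$$\prod_{k\ge1}(1-\epsilon_k)\ge1-\epsilon,$$
and they are at most $1$. Finally, $P_{H_k}z\to0$ for every $z\in X$, because the spaces $H_k$ with indices of the same parity are mutually orthogonal. Hence the sequence converges weakly to zero. Theorem~\ref{inf} follows. \qed

\section{Krasnosel'ski-Mann iterations}

Under the same assumptions (A1)--(A3) and the existence of a common fixed point, \cite[Theorem 6.2]{zas} gives the convergence of Krasnosel'ski-Mann iterations whose parameters stay away from $0$ and $1$. Our example shows that compactness is needed there too, already for over-relaxed alternating projections.

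Let $A$ and $B$ be as in Theorem~\ref{inf}, and let $T_{jl}$ and $\phi$ be as in Section 2. Fix $\mu\in(1,3/2)$ and put
$$\widetilde T_{jl}=(1-\mu)I+\mu T_{jl},\qquad\widetilde T(x)=\{\widetilde T_{jl}x:\ (j,l)\in\phi(x)\}.$$
By \eqref{para},
\begin{align*}
\|\widetilde T_{jl}x\|^2&=\|x\|^2-\mu(\|x\|^2-\|T_{jl}x\|^2)+\mu(\mu-1)\|x-T_{jl}x\|^2\\
&\le\|x\|^2-\mu(3/2-\mu)\|x-T_{jl}x\|^2.
\end{align*}
So the operators $\widetilde T_{jl}$ are linear nonexpansive paracontractions, and (A2) and (A3) hold. For $\lambda=1/\mu\in(2/3,1)$ we have
$$(1-\lambda)x+\lambda\widetilde T(x)=T(x).$$
Hence the Krasnosel'ski-Mann iteration for $\widetilde T$ with the constant parameter $\lambda$, started at the point $x_0$ of Theorem~\ref{inf}, has exactly one trajectory. It is $\{x_{2t}\}_{t=0}^\infty$, and it does not converge in norm.

\end{document}
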